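# SHARP MINIMAX ERROR FOR THE MARGINAL LIKELIHOOD OF A NORMAL POSTERIOR FROM DRAWS AND DENSITY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far the Laplace-Metropolis estimator can be improved when the posterior is $d$-dimensional normal with unknown mean and covariance. A procedure receives $m$ independent posterior draws and evaluates the unnormalized posterior at $k\ge1$ points, chosen adaptively. With $N=(d+1)(d+2)/2$, the minimax mean square relative error (MSRE) is shown to be

$$\{1+o(1)\}\left\{\frac{(d+1-k)_+}{2m}+\frac{(N-k)_+}{2m^2}\right\}$$

as $m/d\to\infty$, uniformly in $d$ and $k$. Hence no volume correction computed from the draws reduces the leading term $d/(2m)$, while $d+1$ evaluations remove it. The lower bound rests on a variance inequality for the log-determinant on arbitrary affine sections of a Wishart distribution. A closed-form estimator is asymptotically optimal when, in addition, $d\to\infty$ and $d+1\le k=o(d^2)$.

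**Key words and phrases:** Adaptive evaluation, Bayes factor, Laplace-Metropolis estimator, minimax lower bound, normalizing constant, Wishart distribution.

## 1. Introduction

Bayesian model comparison requires the marginal likelihood $C=\int f(\theta)d\theta$, where $f(\theta)=p(y|\theta)p(\theta)$. Simulation-based estimators of $C$ have two sources of information: draws from the posterior $f/C$, and values of $f$. The Laplace-Metropolis estimator fits a normal density to the draws and needs one value of $f$. DiCiccio *et al.* (1997) corrected it by counting the draws in an ellipsoid, and Huang, Hsiao and Chang (2003) chose the volume of the ellipsoid to minimize an asymptotic MSRE.

For a normal posterior, Huang *et al.* found that the best volume is infinite, so that no correction is made. Their analysis treats the location and scale of the posterior as known. When these are estimated from the draws, an error remains even in this most favorable case. We ask how much of it can be removed, either by a better correction or by spending more evaluations of $f$.

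We answer this question, including the constant, for every number of evaluations, provided that the number of draws is large relative to the dimension. The relative error of the Laplace-Metropolis estimator is a product of independent factors. Of these, $d$ contribute about $1/(2m)$ each to the MSRE, and $d(d+1)/2$ contribute about $1/(2m^2)$ each. One further evaluation can remove one factor. The main result is that no procedure does asymptotically better, however it selects its evaluation points. The upper bounds concern normal posteriors only. The lower bounds hold for every class of posteriors that contains the normal ones, including the class of Huang *et al.*

Section 2 reviews earlier work. Section 3 states the bounds and gives an estimator in closed form. Section 4 applies them in ten dimensions and in growing dimension, and Section 5 discusses their scope. All proofs are collected in the Appendix.

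## 2. Literature review

### 2.1 Laplace-Metropolis method and volume correction

Let $\theta^{(1)},\dots,\theta^{(m)}$ be the draws, with mean $\bar\theta$ and covariance matrix $S$ (divisor $m$). The moment version of the Laplace-Metropolis estimator (Lewis and Raftery (1997)) is

$$\hat C_{LM}=(2\pi)^{d/2}|S|^{1/2}f(\bar\theta).\tag{2.1}$$

Volume correction multiplies (2.1) by $\alpha/\hat P$, where $\hat P$ is the fraction of draws in a central ellipsoid of fitted normal probability $\alpha$.

The optimal radius of Huang *et al.* ((2003), equation (3.8)) has the quantity $\mathrm{tr}\{\Sigma^*p^{(2)}(\theta^*|y)\}+dp(\theta^*|y)$ in its denominator. If $\theta^*$ is the exact mode and $\Sigma^*$ the exact inverse Hessian, then $p^{(2)}(\theta^*|y)=-p(\theta^*|y)(\Sigma^*)^{-1}$, and this quantity vanishes for every posterior. The rule is therefore informative when another standardization is used, such as one estimated from the draws. That is the situation studied here.

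### 2.2 Results for normal posteriors

Cai *et al.* (2015) proved that the minimax squared error for the log-determinant of a normal covariance matrix is asymptotic to $2d/m$ when $d/m\to0$. This is the closest earlier result. It uses the draws alone, and it accounts for the constant in our case $k=1$.

Reciprocal importance sampling (Gelfand and Dey (1994)) uses the values of $f$ at the draws, and bridge sampling (Meng and Wong (1996)) uses further values. Metodiev *et al.* (2023) optimized an ellipsoidal version of the former, called THAMES. For a normal posterior whose mean and covariance are supplied, its MSRE has order $\sqrt d/m$. Micaletto (2026) gave finite-sample bounds for estimation by classification. These analyses concern particular estimators.

### 2.3 Lower bounds

Ge *et al.* (2020) showed that relative accuracy $\epsilon$ for well-conditioned log-concave densities needs nearly $d/\epsilon^2$ value or gradient queries. Their hard instances are not normal, and no draws are supplied. Block and Shetty (2026) gave bounds for sampling from a proposal distribution.

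Our proof uses two ideas from the literature on query complexity. Rademacher and Vempala (2008) showed that a determinant remains dispersed over the inputs consistent with the answers received. Braverman *et al.* (2020) and Chewi *et al.* (2023) used the fact that a Wishart matrix keeps a Wishart corner after adaptive matrix-vector products. Such a corner yields our term of order $1/m$, but after $d+1$ evaluations no corner need remain. The term of order $1/m^2$ requires a bound on general affine sections, which is Proposition 3.1 below.

## 3. The minimax error

**ASSUMPTIONS.** (i) $f(\theta)=C\phi(\theta;\mu,\Sigma)$, where $\phi$ is the normal density on $R^d$ and $C>0$, $\mu$ and the positive definite matrix $\Sigma$ are unknown. (ii) The $m$ draws are independent with density $f/C$.

A *procedure with $k$ evaluations* sees the draws, selects points $t_1,\dots,t_k$ one at a time, and is told each $f(t_j)$. It then reports $\hat C$. Each step may depend measurably on everything seen so far and on auxiliary randomization. A value of $f$ at a draw counts as an evaluation. Define

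$$R(m,k)=\inf_{\text{procedures}}\ \sup_{C,\mu,\Sigma}E(C/\hat C-1)^2 .$$

Let $N=(d+1)(d+2)/2$, the number of coefficients of $\log f$, and put

$$\rho(m,k)=\frac{(d+1-k)_+}{2m}+\frac{(N-k)_+}{2m^2}.$$

**THEOREM 3.1.** *Under (i) and (ii), $R(m,k)=0$ for $k\ge N$. There is an absolute constant $c$ such that, for all $d\ge1$, $m\ge4d+11$ and $1\le k<N$,*

$$\left|\frac{R(m,k)}{\rho(m,k)}-1\right|\le c\sqrt{d/m}.$$

A volume-corrected estimator whose center, shape and volume are computed from the draws has $k=1$. Its worst-case MSRE is therefore at least $\{1-o(1)\}d/(2m)$, whatever rule selects $\alpha$. For fixed $d$, the rate changes from $1/m$ to $1/m^2$ at exactly $k=d+1$.

A procedure that is equivariant under affine changes of $\theta$ and rescaling of $f$ has constant risk under (i). For such a procedure the lower bound holds at every normal posterior, including the standard one.

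### 3.1 The lower bound

Write

$$r=\min(k,d+1),\qquad q=d+1-r,\qquad D=\frac{r(r+1)}2-k .$$

**THEOREM 3.2.** *Assume (i) and (ii), $m\ge4d+11$ and $1\le k<N$. Then $R(m,k)\ge1-e^{-L}$, where*

$$L=\frac{q}{2(m+q+1)}+\left(1-2\sqrt{\frac{d+2}{m-2}}\right)\frac{D+1}{2(m+q)^2}-\frac1{2(m-2)^2}.\tag{3.1}$$

*If each query after the first evaluation may be an arbitrary real linear functional of $\log f$, the bound holds with $q=0$ and $D=N-k$.*

The second statement covers partial derivatives of $\log f$, with a gradient counted as $d$ queries. Both statements depend on the following inequality, in which the section may have any dimension and any position.

**PROPOSITION 3.1.** *Let $\mathcal L$ be an affine space of symmetric $r\times r$ matrices, of dimension $J\ge1$. Suppose that $M$ has a probability density proportional to $|M|^\nu e^{-\mathrm{tr}(BM)}$ on the positive definite part of $\mathcal L$, where $B$ is symmetric and $\nu>2(r+1)$. Then, for every affine function $a$,*

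$$\mathrm{Var}\{a(M)-\log|M|\}\ \ge\ \frac{J}{2\nu^2}\left(1-\sqrt{\frac{2(r+1)}\nu}\right).$$

The error term involves $r/\nu$ and not $J/\nu$. The inequality thus remains useful when the dimension of the section far exceeds $\nu$. This is what makes Theorem 3.1 uniform in $d$.

### 3.2 The upper bound

**THEOREM 3.3.** *Assume (i) and (ii), $m\ge d+5$ and $1\le k<N$. Then*

$$R(m,k)\le\frac q{2(m-5)}+\frac{N-k-q}{2(m-d-4)^2}.\tag{3.2}$$

*This remains true if all evaluation points must be selected before any value of $f$ is seen.*

The proof uses distant evaluation points and serves only to identify the minimax value. The next estimator evaluates $f$ within the bulk of the posterior.

*Implementation.* Let $z_0,\dots,z_d$ be the vertices of a regular simplex centered at zero, with $|z_j|^2=d$. Let $\bar\ell$ be the average of $\log f$ over the $d+1$ points $\bar\theta+S^{1/2}z_j$. These points have the same first two moments as the draws, as in the integration formulas of Stroud (1960). Under (i), $\bar\ell$ therefore also equals the average of $\log f$ over the draws, and stored values may be used instead. Put

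$$\omega(x)=\left(\frac{2e}x\right)^{xd/2}\prod_{j=1}^d\Gamma\left(\frac{x-j}2\right),\qquad
\hat C_{av}=\frac{\omega(m-2)}{\omega(m-1)}\,(2\pi e)^{d/2}|S|^{1/2}e^{\bar\ell}.$$

Estimating a maximum log-likelihood by a posterior average plus $d/2$ is a known device; see Raftery *et al.* (2007). Here its sampling error cancels the first-order error of $\log|S|$.

**PROPOSITION 3.2.** *Assume (i), (ii) and $m\ge d+5$. Then*

$$E(C/\hat C_{av}-1)^2=1-\frac{\omega(m-1)^2}{\omega(m)\omega(m-2)}\le\frac{d(d+3)}{4(m-d-4)^2}.$$

*If $d\to\infty$, $m/d\to\infty$ and $d+1\le k=o(d^2)$, then both this MSRE and $R(m,k)$ are asymptotic to $d^2/(4m^2)$.*

## 4. Examples

*Example 4.1.* Take $d=10$, as in the normal example of Huang *et al.*, so that $N=66$. Table 1 evaluates Theorems 3.2 and 3.3.

Table 1. Lower and upper bounds for $R(m,k)$ when $d=10$, rounded outward.

| $k$ | $m=1000$ | $m=10000$ |
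|---|---|---|
| 1 | 4.93e-3 to 5.06e-3 | 4.99e-4 to 5.01e-4 |
| 10 | 5.16e-4 to 5.31e-4 | 5.01e-5 to 5.04e-5 |
| 11 | 2.13e-5 to 2.83e-5 | 2.55e-7 to 2.76e-7 |
| 40 | 1.00e-5 to 1.34e-5 | 1.20e-7 to 1.31e-7 |
| 66 | 0 | 0 |

With eleven evaluations, $\hat C_{av}$ has MSRE at most 3.35e-5 and 3.26e-7 at the two sample sizes. Huang *et al.* report simulated values of 2.84e-3 and 3.21e-4, which lie below our first row. Step 5 of their procedure contains no estimated determinant, so those values appear not to include the error in estimating $|\Sigma|$.

*Example 4.2.* Let $d\to\infty$, $m/d\to\infty$ and $m=o(d^2)$. Allow the values of $f$ at all the draws and at $o(d^2)$ further points. This covers reciprocal importance sampling, and bridge sampling with $O(m)$ proposal points. By Proposition 3.2, no such method improves asymptotically on the worst-case MSRE of $\hat C_{av}$, even by a constant factor. If also $m=o(d^{3/2})$, then $d^2/m^2$ is of larger order than $\sqrt d/m$. In that range, the rate of THAMES with known mean and covariance cannot be attained within this budget when they are unknown.

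## 5. Concluding remarks

For normal posteriors, the leading error of the Laplace-Metropolis method comes from the estimated determinant. No choice of correction volume removes it, but $d$ further evaluations do. After that, each evaluation lowers the minimax MSRE by about $1/(2m^2)$, in the sense of Theorem 3.1, until $\log f$ is determined.

We have not determined the constant when $m/d$ stays bounded, and we have not treated dependent draws. The estimator $\hat C_{av}$ also makes no correction for non-normality. For a posterior with finite covariance and entropy, the version based on stored values has $\log(\hat C_{av}/C)$ converging to the Kullback-Leibler divergence of the posterior from the normal density with the same moments. Corrections such as that of Huang *et al.* address that separate source of error.

## Appendix: Theoretical details

For a positive random variable $X$ with $EX^2<\infty$, let $v(X)=\log\{EX^2/(EX)^2\}$. This quantity is unchanged by rescaling $X$ and is additive over independent factors. Moreover,

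$$\min_{a}E(aX-1)^2=1-e^{-v(X)},\qquad v(X)=\int_0^1\!\!\int_0^1\Lambda''(t+t')\,dt\,dt',\tag{A.1}$$

where $\Lambda(t)=\log EX^t$. The minimum is attained at $a=EX/EX^2$. The derivative $\Lambda''(t)$ is the variance of $\log X$ under the distribution reweighted by $X^t$.

**LEMMA A.1.**

(a) *If $U\sim\chi^2_j$ with $j>4$, then $1/(2j)\le v(U^{-1/2})\le1/\{2(j-4)\}$.*

(b) *If $U\sim\mathrm{beta}(a,1/2)$ with $a>2$, then $v(U^{-1/2})\le1/\{8(a-2)^2\}$.*

(c) *If $U\sim\chi_1^2$ and $m>2$, then $v(e^{U/(2m)})\le1/\{2(m-2)^2\}$.*

(d) *If $U$ is gamma with shape $a$ and rate $\lambda$, where $|a-\lambda|\le1/2$ and $a_0=\min(a,\lambda)\ge2$, then $v(e^{(U-\log U)/2})\le1/\{2(2a_0-3)^2\}$.*

PROOF. Let $\psi$ be the digamma function and let $0\le t\le2$. In cases (a), (b) and (c), $\Lambda''(t)$ equals, respectively,

$$\frac14\psi'\Big(\frac{j-t}2\Big),\qquad \frac14\Big\{\psi'\Big(a-\frac t2\Big)-\psi'\Big(a+\frac{1-t}2\Big)\Big\},\qquad\frac1{2(m-t)^2}.$$

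Apply (A.1) with the bounds $1/x\le\psi'(x)\le1/(x-1)$ and $|\psi''(x)|\le(x-1)^{-2}$, valid for $x>1$.

In case (d), put $a_t=a-t/2$, $\lambda_t=\lambda-t/2$ and $x=a_0-1$. The standard bound $\psi'(z)\le z^{-1}+z^{-2}/2+z^{-3}/6$ gives

$$4\Lambda''(t)=\psi'(a_t)-\frac1{a_t}+\frac{(a-\lambda)^2}{a_t\lambda_t^2}\le\frac1{2x^2}+\frac5{12x^3}\le\frac1{2(x-1/2)^2}.\qquad\square$$

PROOF FOR PROPOSITION 3.1. Write $V(M)=\mathrm{tr}(BM)-\nu\log|M|$, $h=(r+1)/2$ and $\eta=2\sqrt{h/\nu}<1$. Let $\|\cdot\|$ be the Frobenius norm.

*Preliminaries.* Since $V$ is convex and $e^{-V}$ is integrable, $V$ grows at least linearly on its domain. Fix $M_0$ in the domain. The determinant of $(M+M_0)/2$ is at least $|M_0/2|$, so applying the growth bound at this midpoint shows that $\mathrm{tr}(BM)$ also grows at least linearly. Together with $\nu>4$ and $M^{-1}=\mathrm{adj}(M)/|M|$, this shows that all moments below are finite and that integration by parts produces no boundary terms.

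A congruence transformation preserves the hypotheses and changes $\log|M|$ by a constant. We may therefore assume that $EM=I$. Put

$$\Delta=M-I,\qquad Y=M^{-1}-I .$$

Let $\mathcal T$ be the linear space parallel to $\mathcal L$, so that $\Delta\in\mathcal T$. For each $M$, take an orthonormal basis $G_1,\dots,G_J$ of $M^{-1/2}\mathcal TM^{-1/2}$, and set $H_j=M^{1/2}G_jM^{1/2}$.

The inequality of Brascamp and Lieb ((1976), Theorem 4.1) states that $\mathrm{Var}\,g\le E\{\nabla g^t(\nabla^2V)^{-1}\nabla g\}$ for a density proportional to $e^{-V}$ on a convex domain with $\nabla^2V$ positive definite. Here $\nabla^2V(H,H)=\nu\|M^{-1/2}HM^{-1/2}\|^2$, so

$$\mathrm{Var}\,g\le\nu^{-1}E\sum_{j=1}^J(\partial_{H_j}g)^2.\tag{A.2}$$

If $G$ runs over an orthonormal basis of all symmetric matrices, then $\sum GUG=\{U+(\mathrm{tr}\,U)I\}/2$ for symmetric $U$. Completing $G_1,\dots,G_J$ to such a basis gives

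$$\sum_jG_jMG_j\preceq\tfrac12\{M+(\mathrm{tr}\,M)I\},\qquad Q:=\sum_jG_j^2\preceq hI,\qquad\mathrm{tr}\,Q=J.\tag{A.3}$$

*Step 1: the second moment of $M$.* Let $\kappa$ be the largest eigenvalue of $E\Delta^2$. For a unit vector $u$, we have $E(u^tMu)^2\le Eu^tM^2u\le1+\kappa$. By the Cauchy-Schwarz inequality, $E\{(\mathrm{tr}\,M)u^tMu\}\le r(1+\kappa)$. Apply (A.2) to each coordinate of $Mu$ and use (A.3):

$$u^t(E\Delta^2)u\le\frac1\nu E\sum_j|H_ju|^2\le\frac1{2\nu}E\{u^tM^2u+(\mathrm{tr}\,M)u^tMu\}\le\frac h\nu(1+\kappa).$$

Maximizing over $u$ yields $1+\kappa\le\nu/(\nu-h)$.

*Step 2: the second moment of $M^{-1}$.* Let $\bar Y=EY$, $w^2=E\|Y-\bar Y\|^2$ and $\sigma^2=E\|Y\|^2$. Since $\Delta Y=-\Delta-Y$ and $E\Delta=0$, we have $E\{\Delta(Y-\bar Y)\}=-\bar Y$. Hence

$$\|\bar Y\|^2=-E\,\mathrm{tr}\{\bar Y\Delta(Y-\bar Y)\}\le\sqrt\kappa\,\|\bar Y\|\,w,$$

and so $\sigma^2=\|\bar Y\|^2+w^2\le(1+\kappa)w^2$.

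Next apply (A.2) to each entry of $M^{-1}$. Using $\mathrm{tr}(X^2)\le\|X\|^2$ and (A.3), we obtain

$$\nu w^2\le E\sum_j\mathrm{tr}\{(M^{-1}G_j)^2\}\le E\|(I+Y)Q^{1/2}\|^2\le(\sqrt J+\sqrt h\,\sigma)^2 .$$

With Step 1, this gives $\sqrt{\nu-h}\,\sigma\le\sqrt J+\sqrt h\,\sigma$. Since $\nu>4h$ and $(\sqrt{\nu-h}-\sqrt h)^2\ge\nu(1-\eta)$,

$$\nu\sigma^2\le J/(1-\eta).\tag{A.4}$$

*Step 3: a score orthogonal to affine functions.* Let $\xi$ denote differentiation along the vector field $M\mapsto\Delta$, whose divergence on $\mathcal L$ is $J$. Define

$$Z=\xi V-J=\mathrm{tr}(B\Delta)+\nu\,\mathrm{tr}\,Y-J .$$

Integration by parts gives $E(Zg)=E(\xi g)$. Taking $g=1$ shows that $EZ=0$, and so $E\,\mathrm{tr}\,Y=J/\nu$. The function $\xi a$ is linear in $\Delta$ and has mean zero, while $\xi\log|M|=-\mathrm{tr}\,Y$. Therefore

$$\mathrm{Cov}\{Z,\ a(M)-\log|M|\}=J/\nu .$$

Finally, $\xi Z=\mathrm{tr}(B\Delta)+\nu\,\mathrm{tr}\,Y+\nu\|Y\|^2$. Taking $g=Z$ and using (A.4) gives $EZ^2=J+\nu\sigma^2\le2J/(1-\eta)$. By the Cauchy-Schwarz inequality, the required variance is at least $(J/\nu)^2/EZ^2\ge J(1-\eta)/(2\nu^2)$. $\square$

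PROOF FOR THEOREM 3.2. We bound a Bayes risk from below. By conditioning on its auxiliary randomization, we may take the procedure to be deterministic.

*Step 1: the prior.* Let $x(\theta)=(\theta^t,1)^t$. A positive definite matrix $M$ of order $d+1$, with leading $d\times d$ block $A$, determines $\mu$ and $s=|M|/|A|$ through

$$x(\theta)^tMx(\theta)=(\theta-\mu)^tA(\theta-\mu)+s .$$

Take $f(\theta)=\exp\{\gamma-x(\theta)^tMx(\theta)/2\}$. This satisfies (i) with $\Sigma=A^{-1}$, and

$$Ce^{(s-\log s)/2}=(2\pi)^{d/2}e^\gamma|M|^{-1/2}.\tag{A.5}$$

Give $M$ the proper prior density proportional to $s^{m/2}e^{-(ms+\mathrm{tr}M)/2}$. Independently, give $\gamma$ the density $(\epsilon/2)e^{-\epsilon|\gamma|}$, where $0<\epsilon\le1$. With $X=\sum_ix(\theta^{(i)})x(\theta^{(i)})^t$, the likelihood of the draws is proportional to $|A|^{m/2}e^{\{ms-\mathrm{tr}(XM)\}/2}$. Given the draws, $M$ thus has density proportional to $|M|^{m/2}e^{-\mathrm{tr}\{(I+X)M\}/2}$.

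*Step 2: the first evaluation.* Write $x_j=x(t_j)$ and $w=x_1^tMx_1/2\ge0$. The point $t_1$ depends only on the draws. Change variables from $\gamma$ to $u=\log f(t_1)=\gamma-w$, and note that

$$e^{-\epsilon|\gamma|}\ge e^{-\epsilon|u|}e^{-\epsilon w}.$$

Let $P_\epsilon$ be the probability distribution in which the joint law of $M$ and the draws is reweighted by $e^{-\epsilon w}$, and $u$ is independent of them with density $(\epsilon/2)e^{-\epsilon|u|}$. As the loss is nonnegative, the Bayes risk is at least $Ee^{-\epsilon w}$ times the expected loss under $P_\epsilon$. Since $Ee^{-\epsilon w}\to1$ as $\epsilon\to0$, it suffices to show that this expected loss is at least $1-e^{-L}$ for each $\epsilon$.

Under $P_\epsilon$, given $u$ and the draws, $M$ has density proportional to

$$|M|^{m/2}e^{-\mathrm{tr}(BM)},\qquad B=(I+X+\epsilon x_1x_1^t)/2.\tag{A.6}$$

*Step 3: the remaining evaluations.* The $j$-th answer is $\log f(t_j)=u-(x_j^tMx_j-x_1^tMx_1)/2$. Given the past, this is a fixed affine function of $M$. On the affine space of matrices consistent with the earlier answers, it is either constant or has parallel hyperplanes as its level sets. By induction and Fubini's theorem, the law of $M$ given all the data has density proportional to (A.6) on an affine space defined by $k-1$ equations. From now on we work with this conditional law.

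If $EC^2=\infty$, the conditional risk is at least one. Otherwise, by (A.1), it is enough to prove that $v(C)\ge L$.

None of the equations involves the last diagonal entry of $M$. Replace that entry by $s$, a change of variables with unit Jacobian. Then (A.6) factorizes, and $s$ is independent of $(A,\mu)$ and is gamma with shape $m/2+1$ and rate $(m+1+\epsilon)/2$. Since $C=e^u/\phi(t_1;\mu,A^{-1})$, it is independent of $s$. By (A.5) and Lemma A.1(d),

$$v(C)\ge v\big(e^{w}|M|^{-1/2}\big)-\frac1{2(m-2)^2}.\tag{A.7}$$

*Step 4: the two terms.* Choose an orthonormal basis of $R^{d+1}$ whose first $r$ vectors span a space containing $x_1,\dots,x_k$. In this basis, let $M_1$ be the leading $r\times r$ block of $M$ and let $M_2$ be its $q\times q$ Schur complement, so that $|M|=|M_1||M_2|$. The equations and $w$ involve only $M_1$.

The integral of (A.6) over the off-diagonal block is Gaussian. It shows that $M_1$ and $M_2$ are independent and that $M_2$ is Wishart with $m+q+1$ degrees of freedom. It also shows that $M_1$ has density proportional to $|M_1|^{(m+q)/2}e^{-\mathrm{tr}(B_1M_1)}$, for some symmetric $B_1$, on an affine space of dimension at least $r(r+1)/2-(k-1)=D+1$. When $q=0$, take $M_1=M$ and $|M_2|=1$.

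By Bartlett's decomposition (Anderson (2003), Chapter 7), $|M_2|$ is a multiple of a product of $q$ independent chi-square variables with $m+2,\dots,m+q+1$ degrees of freedom. Lemma A.1(a) gives

$$v(|M_2|^{-1/2})\ge\frac q{2(m+q+1)}.$$

Now reweight the law of $M_1$ by $(e^w|M_1|^{-1/2})^t$, where $0\le t\le2$. The result is integrable because $EC^2<\infty$. It has the form in Proposition 3.1, with $\nu=(m+q-t)/2\ge(m-2)/2>2(d+2)$. Applying that proposition with $a=2w$, and then (A.1), gives

$$v(e^w|M_1|^{-1/2})\ge\left(1-2\sqrt{\frac{d+2}{m-2}}\right)\frac{D+1}{2(m+q)^2}.$$

Adding the last two bounds and using (A.7), we obtain $v(C)\ge L$.

For the second statement, note that $\log f(\theta)=u-\{x(\theta)^tMx(\theta)-x_1^tMx_1\}/2$. Any linear functional of this polynomial is affine in $M$ and does not involve its last diagonal entry. Steps 1 to 3 are therefore unchanged. In Step 4 take $M_1=M$, on a space of dimension at least $N-k+1$. $\square$

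PROOF FOR THEOREM 3.3. Draw an orthogonal matrix $O$ from the uniform distribution. Then

$$g(z):=-2\log\frac{f(\bar\theta+S^{1/2}Oz)}{f(\bar\theta)}=z^tAz+2b^tz,$$

where now $A=O^tS^{1/2}\Sigma^{-1}S^{1/2}O$ and $b=O^tS^{1/2}\Sigma^{-1}(\bar\theta-\mu)$. The matrix $A$ has an orthogonally invariant law and the same eigenvalues as $\Sigma^{-1/2}S\Sigma^{-1/2}$. Hence $mA$ is standard Wishart with $m-1$ degrees of freedom. Given $A$, the vector $b$ is $N(0,A/m)$. The law of $(A,b)$ does not depend on $(C,\mu,\Sigma)$.

Write $mA=TT^t$, with $T$ the lower triangular Cholesky factor. By Bartlett's decomposition its entries are independent, with $T_{ji}\sim N(0,1)$ for $i<j$ and $T_{jj}^2\sim\chi^2_{m-j}$. The vector $\zeta=mT^{-1}b$ is standard normal and independent of $T$. For $i<j$ put

$$\beta_{ji}=\sum_{l=i+1}^jT_{jl}^2\Big/\sum_{l=i}^jT_{jl}^2\ \sim\ \mathrm{beta}\Big(\frac{m-i-1}2,\frac12\Big).$$

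These are the usual partial correlation factors of a determinant (see Joe (2006)). By the independence of sums and ratios of gamma variables, all the $A_{jj}$, $\beta_{ji}$ and $\zeta_j$ are independent, and $mA_{jj}\sim\chi^2_{m-1}$. From (2.1),

$$W:=\frac C{\hat C_{LM}}=|A|^{-1/2}e^{b^tA^{-1}b/2}=\prod_jA_{jj}^{-1/2}\ \prod_{i<j}\beta_{ji}^{-1/2}\ \prod_je^{\zeta_j^2/(2m)}.\tag{A.8}$$

List the $N-1$ coefficients of $g$ in the order

$$A_{11},\dots,A_{dd};\quad A_{21},A_{31},A_{32},\dots,A_{d,d-1};\quad b_1,\dots,b_d,$$

and list the factors of (A.8) in the corresponding order. The Cholesky recursion shows that, for each $l$, the first $l$ coefficients determine the first $l$ factors.

Spend one evaluation on $f(\bar\theta)$. With $e_j$ denoting the coordinate vectors, spend the others on the first $k-1$ of the quantities

$$\tau^{-2}g(\tau e_j),\qquad\tau^{-2}g\{\tau(e_i+e_j)\},\qquad g(e_j),$$

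taken in the same order. As $\tau\to\infty$ these tend to $A_{jj}$, $A_{ii}+A_{jj}+2A_{ji}$ and $A_{jj}+2b_j$. The observed vector $U_\tau$ thus converges pointwise to a vector $U$ that determines the first $k-1$ factors.

For a positive, bounded, continuous function $F$, the estimator $\hat C_{LM}/F(U_\tau)$ has the constant risk $E\{WF(U_\tau)-1\}^2$. Since $EW^2<\infty$, this risk tends to $E\{WF(U)-1\}^2$. Such functions $F$ approximate every nonnegative function in $L^2$ of the finite measure $E\{W^2 1(U\in\cdot)\}$. In particular, they approximate any positive multiple of the reciprocal of the product of the first $k-1$ factors.

Let $W'$ be the product of the remaining factors. By (A.1),

$$R(m,k)\le1-e^{-v(W')}\le v(W').$$

The product $W'$ contains $q$ factors of the first kind and $N-k-q$ of the other two kinds. Parts (a), (b) and (c) of Lemma A.1 give (3.2). $\square$

PROOF FOR THEOREM 3.1. For $k\ge N$, interpolation recovers the quadratic $\log f$, and hence $C$.

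Let $k<N$ and write $\rho=\rho(m,k)$. All implied constants below are absolute. Theorem 3.3 gives $R(m,k)\le\rho\{1+O(d/m)\}$. For the lower bound, observe that

$$0\le N-k-D\le q(d+1),\qquad\frac1{2m^2}\le\rho=O(d/m).$$

The first relation shows that $q/(2m)+D/(2m^2)=\rho\{1+O(d/m)\}$. Using the second in (3.1), we get $L=\rho\{1+O(\sqrt{d/m})\}$. If $L\le0$, then $R(m,k)\ge L$. If $L>0$, then Theorem 3.2 gives $R(m,k)\ge L-L^2/2$. In either case $R(m,k)\ge\rho\{1-O(\sqrt{d/m})\}$. $\square$

PROOF FOR PROPOSITION 3.2. In the notation of (A.8), $\bar\ell=\log f(\bar\theta)-(\mathrm{tr}\,A)/2$. Hence

$$W_0:=\frac C{(2\pi e)^{d/2}|S|^{1/2}e^{\bar\ell}}=We^{(\mathrm{tr}A-d)/2}.$$

This is a power of the classical likelihood ratio for a specified mean and covariance (Anderson (2003), Chapter 10). The Wishart and normal integrals give $EW_0^t=\omega(m-t)/\omega(m)$ for $0\le t\le2$. The constant in $\hat C_{av}$ is therefore the optimal one in (A.1), and the formula for the MSRE follows.

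The variable $W_0$ is obtained from (A.8) by replacing each $A_{jj}^{-1/2}$ with $e^{(A_{jj}-1-\log A_{jj})/2}$. Here $A_{jj}$ is gamma with shape $(m-1)/2$ and rate $m/2$. By parts (b), (c) and (d) of Lemma A.1, each of the $N-1=d(d+3)/2$ independent factors has $v\le1/\{2(m-d-4)^2\}$. This proves the inequality.

In the stated limit, $\rho(m,k)\sim d^2/(4m^2)$. As $\hat C_{av}$ uses $d+1\le k$ evaluations, its MSRE lies between $R(m,k)$ and the bound just proved. Theorem 3.1 completes the proof. $\square$
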